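# Fictitious Play Takes $n^{\Theta(\varepsilon^{-2/3})}$ Rounds in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fictitious play has been known to converge in zero-sum games since 1951, but its worst-case running time has not been determined. For an $n\times n$ game, the classical rate $O(t^{-1/(2n-2)})$ certifies a fixed accuracy only after exponentially many rounds. Known lower bounds show that an exponent of order $1/n$ is necessary when the game is fixed and $t\to\infty$. They leave open the case of a large game and a moderate accuracy, which we settle here. In every game with payoffs in $[-1,1]$, and under every tie-breaking rule, the duality gap after $t$ rounds is $O((\log n/\log t)^{3/2})$. Conversely, for every small $\varepsilon$ and every $n\ge\varepsilon^{-5}$, we construct a game and a run whose gap equals $\varepsilon$ in each of the first $n^{\Omega(\varepsilon^{-2/3})}$ rounds. The worst-case number of rounds is therefore $n^{\Theta(\varepsilon^{-2/3})}$.

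## 1 Introduction

We study the zero-sum game $\max_{x}\min_{y}x^\top Ay$, where $A\in[-1,1]^{n\times n}$ and $x,y$ are probability vectors. In fictitious play (Brown, 1951), each player repeatedly chooses a best response to the empirical distribution of the opponent's past actions. The rule has no parameters and needs only a best-response oracle. For this reason it underlies self-play methods for games with very many actions (Heinrich et al., 2015).

Robinson (1951) proved that the duality gap of the empirical distributions tends to zero, and Shapiro (1958) extracted the rate $O(t^{-1/(2n-2)})$ from her proof. Karlin (1959) conjectured that the true rate is $O(t^{-1/2})$. Daskalakis and Pan (2014) refuted this with runs that converge at the rate $\Theta(t^{-1/n})$.

These statements fix the game and hide constants that depend on $n$. For a fixed accuracy, Shapiro's bound gives a number of rounds exponential in $n$, while the counterexamples do not show that so many are needed. This raises our first question.

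> *Q1: For a fixed accuracy $\varepsilon$, how does the number of rounds grow with the number of actions?*

The example of Daskalakis and Pan excludes any bound polynomial in both $n$ and $1/\varepsilon$. It does not exclude a bound such as $f(\varepsilon)\,n^{2}$, in which the accuracy affects only the leading factor. So there is a second question.

> *Q2: If the growth is polynomial, must its degree depend on $\varepsilon$, and what is that degree?*

### 1.1 Our Contributions

We answer both questions, up to absolute constants in the degree.

- Every run of fictitious play has duality gap $O((\log n/\log t)^{3/2})$ at every time $t\ge2$. Thus $n^{O(\varepsilon^{-2/3})}$ rounds suffice, which answers *Q1*.
- For small $\varepsilon$ and $n\ge\varepsilon^{-5}$, some run keeps the gap at exactly $\varepsilon$ for $n^{\Omega(\varepsilon^{-2/3})}$ rounds. Thus the degree is $\Theta(\varepsilon^{-2/3})$, which answers *Q2*.

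As in Robinson's theorem and in the example of Daskalakis and Pan, the worst case is taken over games and over the resolution of ties.

### 1.2 Related Work

**Upper bounds.** Rates faster than Shapiro's are known for modified dynamics and for special games. Harris (1998) proves a rate $O(1/t)$ in continuous time. Abernethy et al. (2021) prove $O(t^{-1/2})$ for diagonal matrices with lexicographic tie-breaking. Like them, we use the fact that $t$ times the gap never decreases. Gidel et al. (2017) treat fictitious play as a Frank–Wolfe method and transfer Shapiro's rate to polytopes. Hough (2026) proves asymptotic convergence of that method for monotone variational inequalities. Assos et al. (2023) bound the iterations of a different best-response method, a variant of double oracle, in terms of the Littlestone dimension.

**Lower bounds.** Brandt et al. (2013) show that exponentially many rounds can pass before an equilibrium action is played, which does not bound the gap from below. Wang (2025) gives a game with rate $\Omega(t^{-1/3})$ regardless of tie-breaking. Abernethy et al. (2026) obtain arbitrarily slow polynomial rates with unique best responses. These rates describe a fixed game as $t\to\infty$, whereas our construction holds the gap constant while the game grows.

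**Techniques.** Comparing the current iterate with convex combinations of earlier ones is a device from the last-iterate analysis of subgradient methods (Shamir and Zhang, 2013; Zamani and Glineur, 2023; Liu and Zhou, 2024). We use it in Lemma 4.1. Lemma 4.2 is an entropy form of the principle that averages of a sequence change little at most time scales (Drucker, 2013; Feige et al., 2017), combined with an estimate in the style of Dorronsoro (1985). Lemma 2.1 is an integer form of Kashin's representation (see Lyubarskii and Vershynin, 2010). Indyk (2007) used mutually unbiased bases for a related purpose.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $e_i$ for a standard basis vector. The symbol $\operatorname{avg}$ denotes a uniform average, and $\log$ is the natural logarithm. Square roots of vectors are taken entrywise. $H$ is the Shannon entropy and $\mathrm{KL}$ the relative entropy.

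If the players choose $(i_s,j_s)$ in rounds $s=0,1,\dots$, their cumulative payoff vectors are
$$U_t=\sum_{0\le s<t}Ae_{j_s},\qquad V_t=\sum_{0\le s<t}A^\top e_{i_s}.$$
We make two assumptions.

1. **Bounded payoffs:** $A\in[-1,1]^{n\times n}$ with $n\ge2$.
2. **Arbitrary ties:** in each round, each player may choose any exact best response.

Rectangular games are covered by duplicating rows or columns. A *run* is any sequence of choices consistent with Algorithm 1 below.

The lower bound needs the following fact, proved in Appendix A. It says that one ternary symbol can carry a signal of strength $d^{-1/2}$ about each of $d$ coordinates.

**Lemma 2.1.** *Let $d\ge4$ be a power of $4$, $N_0=d^3/2$ and $\delta=1/(8\sqrt d)$. There are vectors $f_\nu,f'_\nu\in\{0,\pm1\}^d$, $\nu\in[N_0]$, such that $|\langle f_\nu,f'_{\nu'}\rangle|\le\sqrt d$ for all $\nu,\nu'$, and every $v\in\{0,\pm1\}^d$ admits symbols $\sigma_\nu(v),\sigma'_\nu(v)\in\{0,\pm1\}$ with*
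$$\operatorname{avg}_\nu\sigma_\nu(v)f_\nu=\operatorname{avg}_\nu\sigma'_\nu(v)f'_\nu=\delta v.$$

### 2.1 Convergence Criterion

We measure accuracy by the duality gap of the empirical distributions,
$$\mathrm{Gap}_t=\frac{\max_iU_t(i)-\min_jV_t(j)}{t}\ge0.$$
It equals the sum of the two players' average regrets.

The gap need not be monotone, so there are two notions of running time. Let $T_{\rm first}(n,\varepsilon)$ be the supremum, over games and runs, of the first $t\ge1$ with $\mathrm{Gap}_t<\varepsilon$. Let $T_{\rm all}(n,\varepsilon)$ be the least $T$ such that every run has $\mathrm{Gap}_t<\varepsilon$ for all $t\ge T$. Clearly $T_{\rm first}\le T_{\rm all}$. We bound the larger quantity from above and the smaller one from below.

## 3 Worst-Case Convergence of Fictitious Play

> **Algorithm 1** Fictitious play
>
> **Input:** $A$. Set $U_0=V_0=0$.
>
> **for** $t=0,1,2,\dots$ **do**
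>
> $\quad$ choose $i_t\in\arg\max_iU_t(i)$ and $j_t\in\arg\min_jV_t(j)$
>
> $\quad$ set $U_{t+1}=U_t+Ae_{j_t}$ and $V_{t+1}=V_t+A^\top e_{i_t}$

Appendix D restates the two theorems below with explicit constants and proves them. We have not optimized the constants.

### 3.1 Upper Bound

**Theorem 3.1.** *Under Assumptions 1 and 2, every run satisfies, for all $t\ge2$,*
$$\mathrm{Gap}_t\le O\left(\left(\frac{\log n}{\log t}\right)^{3/2}\right).$$

For a fixed accuracy, the number of rounds is thus polynomial in $n$. Shapiro's bound remains stronger when $n$ is fixed and $t\to\infty$.

The theorem also applies to bilinear games on polytopes, with the vertices as actions and payoffs normalized to $[-1,1]$. For $0/1$ polytopes in $\mathbb R^D$ it gives $2^{O(D\varepsilon^{-2/3})}$ rounds. The bound obtained from Shapiro's rate (Gidel et al., 2017, Corollary 5) can be doubly exponential in $D$.

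### 3.2 Matching Lower Bound

**Theorem 3.2.** *There are absolute constants $c,\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-5}$, some $A\in[-1,1]^{n\times n}$ has a run with*
$$\mathrm{Gap}_t=\varepsilon\qquad\text{for all }1\le t\le n^{c\,\varepsilon^{-2/3}}.$$

The run starts from $U_0=V_0=0$ and uses pure, exact best responses. Its tie-breaking depends on the round. Together, the two theorems give our main result.

**Corollary 3.3.** *For $0<\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-5}$, both $T_{\rm first}(n,\varepsilon)$ and $T_{\rm all}(n,\varepsilon)$ equal $n^{\Theta(\varepsilon^{-2/3})}$, with absolute constants in the exponent.*

In particular, no bound of the form $f(\varepsilon)\,n^{O(1)}$ holds.

## 4 Analysis of the Upper Bound

This section explains the argument and states three lemmas, which are proved in Appendix B.

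Informally, the exponent arises as follows. To sustain a gap $\varepsilon$, at every time scale a fraction $p$ of the recently played actions must fall behind the leader at some speed $\delta$, with $p\delta\gtrsim\varepsilon$. Abandoning these actions costs about $p$ units of entropy. Producing the speed $\delta$ requires the opponent's local action distribution to move by $\delta$, which costs about $\delta^2$. Each scale therefore costs $p+\delta^2\gtrsim\varepsilon^{2/3}$, and only $O(\log n)$ entropy is available.

For the proof, we first symmetrize the game, following Brown and von Neumann (1950). Let $\mathcal A=[n]^2\cup\{\star\}$ and $\Lambda=\log|\mathcal A|$. Define a skew-symmetric matrix $S$ with entries in $[-1,1]$ by
$$S\big((i,j),(i',j')\big)=\tfrac12(A_{ij'}-A_{i'j}),\qquad S(\star,\cdot)=S(\cdot,\star)=0.$$
Put $a_t=(i_t,j_t)$ for $t\ge0$ and $a_t=\star$ for $t<0$. For $t\in\mathbb Z$, define
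$$Q_t=\sum_{s<t}Se_{a_s},\qquad G_t=\max_aQ_t(a),\qquad r_t(a)=G_t-Q_t(a).$$
We call $r_t(a)$ the *slack* of $a$. Since $Q_t(i,j)=\frac12(U_t(i)-V_t(j))$, we have $G_t=t\,\mathrm{Gap}_t/2$ for $t\ge1$, and $G_t=0$ for $t\le0$. For every $t\in\mathbb Z$,
$$r_t\ge0,\qquad r_t(a_t)=0,\qquad 0\le G_{t+1}-G_t=r_{t+1}(a_t)\le1,\tag{1}$$
where the last statement uses $S(a_t,a_t)=0$.

For $k\ge0$, define the suffix average and the growth rate
$$z_k(t)=2^{-k}\sum_{s=t-2^k}^{t-1}e_{a_s},\qquad g_k(t)=2^{-k}(G_t-G_{t-2^k})\in[0,1].$$
The following quantities measure how uneven the play is at scale $k\ge1$:
$$h_k(t)=\left\|\sqrt{z_k(t)}-\sqrt{z_{k-1}(t)}\right\|_2,\qquad
\beta_k(t)=2^{-k}\max_{0\le m\le2^k}\Big\|\sum_{s=t-m}^{t-1}\big(e_{a_s}-z_k(t)\big)\Big\|_1.$$
Set $\beta_0=0$ and $\Delta_k(t)=h_k(t)^2+\beta_{k+1}(t)^2$.

The first lemma is the main step. It tests the current slack against the whole chain of suffix averages, and shows that the growth rate is of third order in the unevenness.

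**Lemma 4.1.** *For all $t\in\mathbb Z$ and $K\ge1$,*
$$\sum_{k=1}^Kg_k(t)^{2/3}\le4+102\sum_{k=1}^K\Delta_k(t).$$

The second lemma bounds the total unevenness. It holds for any sequence in $\mathcal A$.

**Lemma 4.2.** *For all $u\in\mathbb Z$ and $K\ge1$,*
$$\sum_{t=u+1}^{u+2^{K+1}}\ \sum_{k=1}^K\Delta_k(t)\le104\cdot2^K\Lambda.$$

Because $x^{2/3}$ is concave, these estimates alone would allow the growth of $G$ to concentrate on a few short intervals. Passing to an extremal scale rules this out.

**Lemma 4.3.** *For all $t\in\mathbb Z$ and $K\ge1$, we have $g_K(t)\le(16500\,\Lambda/K)^{3/2}$.*

Theorem 3.1 follows by taking $2^K\approx t$.

## 5 Construction for the Lower Bound

We build the run in three stages, which are proved in Appendix C. Fix a power of four $d\ge4$ and an integer $J\ge1$, and set
$$\eta=\frac1{4d^{3/2}},\qquad N=\frac{d^4}4,\qquad P=2^{1+J(d/2+2)}.$$
The aim is to make each player's best cumulative payoff grow by exactly $\eta$ per round.

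The construction attains the trade-off described in Section 4, with $p\approx1/d$ and $\delta\approx d^{-1/2}$. We split the binary digits of time into $J$ blocks. In each block, an action stores a constant number of digits exactly, together with a weak signal about all the others. Hence $2^{O(J)}\mathrm{poly}(d)$ actions suffice for $\Omega(Jd)$ time scales.

In the first stage, each player uses a uniform mixture of $N$ actions per step, and the slacks may start above zero.

**Lemma 5.1.** *There is a matrix $A^0$ with entries in $[-199,199]$ and at most $2N\cdot288^J$ rows and columns. Its rows and columns are listed, with repetitions, as $a(t,i)$ and $b(t,i)$ for $0\le t<P$ and $0\le i<N$. There are functions $r_a,q_b:\{0,\dots,P\}\to[0,\infty)$ with the following properties.*

*(a) For all rows $a$, columns $b$ and $0\le s<P$,*
$$r_a(s+1)-r_a(s)=\eta-\operatorname{avg}_iA^0(a,b(s,i)),\qquad q_b(s+1)-q_b(s)=\eta+\operatorname{avg}_iA^0(a(s,i),b).$$

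*(b) We have $r_{a(t,i)}(t)=0$ and $\operatorname{avg}_ir_{a(t,i)}(0)\le9\eta t$. If $s-t$ is odd, then $r_{a(t,i)}(s)\ge\eta$. The same holds for $q_{b(t,i)}$.*

*(c) Each of $a(t,i)$ and $b(t,i)$ determines $i$ and $t\bmod2$. If $s-t$ is even, then $A^0(a(t,i),b(s,i'))=0$.*

The second stage plays each mixture one action at a time. For $\tau=Nt+i$, write $a_\tau=a(t,i)$ and $b_\tau=b(t,i)$.

**Lemma 5.2.** *There are a matrix $A^1$ on the same rows and columns, with entries in $[-399,399]$, and functions $\bar r_a,\bar q_b:\{0,\dots,NP\}\to[0,\infty)$ such that, for $0\le\tau<NP$,*
$$\bar r_a(\tau+1)-\bar r_a(\tau)=\eta-A^1(a,b_\tau),\qquad\bar q_b(\tau+1)-\bar q_b(\tau)=\eta+A^1(a_\tau,b),$$
*and $\bar r_{a_\tau}(\tau)=\bar q_{b_\tau}(\tau)=0$. Moreover, for $\tau\le NP$,*
$$\max\Big\{\sum_{\tau'<\tau}\bar r_{a_{\tau'}}(0),\ \sum_{\tau'<\tau}\bar q_{b_{\tau'}}(0)\Big\}\le\tau(9\eta\tau+200N).\tag{2}$$

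This is fictitious play started from nonzero scores. The last stage removes the initialization by concatenating longer and longer copies, so that earlier copies create the initial slacks of later ones.

**Lemma 5.3.** *There is a matrix $A^2$ with entries in $[-400,400]$ and at most $d^6\,2^{11J}$ rows and columns that has a run with $\max_iU_t(i)=\eta t$ and $\min_jV_t(j)=-\eta t$ for all $0\le t<NP$.*

Theorem 3.2 follows by rescaling, with $d\approx\varepsilon^{-2/3}$ and $J\approx\log n$.

## 6 Conclusion

We have shown that simultaneous fictitious play takes $n^{\Theta(\varepsilon^{-2/3})}$ rounds in the worst case, for small $\varepsilon$ and $n\ge\varepsilon^{-5}$. The upper bound holds under every tie-breaking rule. The lower bound uses ties to transmit its signals, and we do not know whether the same degree is attained with unique best responses. The transition to the fixed-game regime, when $n$ is a small power of $1/\varepsilon$, also remains open.

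## A Technical Lemmas

We use one external result. If $d\ge4$ is a power of $4$, there are $d/2$ Hadamard matrices of order $d$ such that any two rows from different matrices have inner product $\pm\sqrt d$. These are the real mutually unbiased bases given by Kerdock codes (Calderbank et al., 1997).

### A.1 Proof of Lemma 2.1

Let $Z$ be the set of rows of $d/4$ of these matrices, and let $Z'$ be the set of rows of the others. Then $|Z|=|Z'|=d^2/4$.

For each matrix, consider the space of traceless symmetric matrices that are diagonal in the basis formed by its rows. By unbiasedness, these spaces are mutually orthogonal in the Frobenius inner product. For a unit vector $x$, the projection of $xx^\top$ on one of them has squared norm $d^{-2}\sum_z\langle z,x\rangle^4-1/d$, where $z$ ranges over the rows of that matrix. Bessel's inequality gives
$$d^{-2}\sum_{z\in Z}\langle z,x\rangle^4\le\tfrac54,\qquad\text{that is,}\qquad\operatorname{avg}_{z\in Z}\langle z,x\rangle^4\le5.$$
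Also $\operatorname{avg}_z\langle z,x\rangle^2=1$, so Hölder's inequality gives $\operatorname{avg}_z|\langle z,x\rangle|\ge5^{-1/2}>1/4$.

The last average is the support function of the compact convex set $\{\operatorname{avg}_z\phi_zz:\phi\in[-1,1]^Z\}$. This set therefore contains the ball of radius $1/4$, and in particular $v/(4\sqrt d)$. Hence, for some $\phi\in[-1,1]^Z$,
$$\sum_{z\in Z}d\phi_z\,z=\frac{d^{5/2}}{16}\,v,$$
and the right side is an integer vector. Round each $d\phi_z$ toward zero. The resulting error is an integer vector with entries at most $d^2/4$ in absolute value.

Let $(f_\nu)$ consist of $d$ copies of each $z\in Z$ and $d^2/4$ copies of each standard basis vector. This list has $N_0$ members. Choose symbols on the copies of $z$ that sum to its rounded coefficient, and symbols on the basis vectors that correct the error. The average is then $d^{5/2}v/(16N_0)=\delta v$.

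Define $(f'_\nu)$ in the same way from $Z'$. Every inner product between the two lists has absolute value $0$, $1$ or $\sqrt d$. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 4.1

Fix $t$, omit it from $z_k,g_k,h_k,\beta_k,\Delta_k$, and put $Y_k=2^{-k}\langle z_k,r_t\rangle$. By (1), $Y_0\le1$.

*Step 1: comparison with a suffix average.* We have $Q_t-Q_{t-2^k}=2^kSz_k$ and $z_k^\top Sz_k=0$. Hence $\langle z_k,r_t\rangle-\langle z_k,r_{t-2^k}\rangle=2^kg_k$. Slacks are nonnegative, so
$$g_k\le Y_k.\tag{3}$$

*Step 2: recently played actions have small slack.* Let $a=a_{t-m}$ with $1\le m\le2^k$, and put $D(m)=\sum_{s=t-m}^{t-1}(e_{a_s}-z_{k+1})$. By (1),
$$
\begin{aligned}
r_t(a)&\le r_t(a)-2r_{t-m}(a)+r_{t-2m}(a)\\
&=(G_t-2G_{t-m}+G_{t-2m})-e_a^\top S\big(2D(m)-D(2m)\big).
\end{aligned}
$$
Since $G$ is nondecreasing, the first bracket is at most $2^kg_k$. Both $\|D(m)\|_1$ and $\|D(2m)\|_1$ are at most $2^{k+1}\beta_{k+1}$. Therefore
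$$r_t(a)\le2^k(g_k+6\beta_{k+1})\qquad\text{for every }a\text{ in the support of }z_k.\tag{4}$$

*Step 3: passing between suffix averages.* The map $v\mapsto(\sum_ar_t(a)v_a^2)^{1/2}$ is a seminorm. Apply its triangle inequality to $\sqrt{z_k}$ and $\sqrt{z_{k-1}}$, both of which vanish outside the support of $z_k$. Using (4) and dividing by $2^{k/2}$ gives
$$\sqrt{Y_k}\le2^{-1/2}\sqrt{Y_{k-1}}+h_k\sqrt{g_k}+h_k\sqrt{6\beta_{k+1}}.$$
If $h_k\le1/9$, then $h_k\sqrt{g_k}\le\sqrt{Y_k}/9$ by (3). Otherwise $g_k\le1<9h_k$, so $h_k\sqrt{g_k}\le3h_k^{3/2}$. In both cases,
$$\tfrac89\sqrt{Y_k}\le2^{-1/2}\sqrt{Y_{k-1}}+(3+\sqrt6)\Delta_k^{3/4},$$
and hence
$$\sqrt{Y_k}\le\tfrac45\sqrt{Y_{k-1}}+\tfrac15\cdot32\,\Delta_k^{3/4}.$$
The function $x^{4/3}$ is convex and $32^{4/3}<102$, so
$$Y_k^{2/3}\le\tfrac45Y_{k-1}^{2/3}+\tfrac{102}5\Delta_k.$$
Summing over $k$ gives $\sum_{k=1}^KY_k^{2/3}\le4Y_0^{2/3}+102\sum_{k=1}^K\Delta_k$. The lemma now follows from (3). ∎

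### B.2 Proof of Lemma 4.2

The sum involves only the $2^{K+2}$ actions $a_s$ with $u-2^{K+1}\le s<u+2^{K+1}$. Replace the sequence by the periodic extension of this stretch. Let $\operatorname{avg}_t$ be the average over one period, and write $\|\varphi\|^2=\operatorname{avg}_t\varphi(t)^2$. It suffices to prove $\operatorname{avg}_t\sum_{k=1}^K\Delta_k(t)\le26\Lambda$.

Put $t'=t-2^{k-1}$, so that $z_k(t)=\frac12(z_{k-1}(t)+z_{k-1}(t'))$. The inequality $\mathrm{KL}(p\|q)\ge\|\sqrt p-\sqrt q\|_2^2$ gives
$$
\begin{aligned}
&H(z_k(t))-\tfrac12H(z_{k-1}(t))-\tfrac12H(z_{k-1}(t'))\\
&\qquad=\tfrac12\mathrm{KL}(z_{k-1}(t)\|z_k(t))+\tfrac12\mathrm{KL}(z_{k-1}(t')\|z_k(t))\ge\tfrac12h_k(t)^2.
\end{aligned}
$$
After averaging over $t$, the left side telescopes in $k$. All entropies lie in $[0,\Lambda]$, so
$$\sum_{k=1}^{K+1}\|h_k\|^2\le2\Lambda.\tag{5}$$

Next put $v=z_{k-1}(t)-z_k(t)=z_k(t)-z_{k-1}(t')$. By Cauchy–Schwarz, $\|v\|_1\le2h_k(t)$. The sum in the definition of $\beta_k(t)$ equals
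$$
\begin{cases}
\sum_{s=t-m}^{t-1}(e_{a_s}-z_{k-1}(t))+mv,&m\le2^{k-1},\\[2pt]
\sum_{s=t-m}^{t'-1}(e_{a_s}-z_{k-1}(t'))+(2^k-m)v,&m>2^{k-1}.
\end{cases}
$$
Thus $\beta_k(t)\le\frac12\max\{\beta_{k-1}(t),\beta_{k-1}(t')\}+h_k(t)$. Bounding the squared maximum by the sum of squares gives
$$\|\beta_k\|\le2^{-1/2}\|\beta_{k-1}\|+\|h_k\|.$$
The triangle inequality in $\ell_2$, applied over the index $k$, now yields
$$\sum_{k=1}^{K+1}\|\beta_k\|^2\le(1-2^{-1/2})^{-2}\sum_{k=1}^{K+1}\|h_k\|^2\le24\Lambda.$$
Adding (5) completes the proof. ∎

### B.3 Proof of Lemma 4.3

Fix $K_0\ge1$ and let $M=\max_{1\le k\le K_0}k^{3/2}\sup_tg_k(t)$, with the maximum attained at $k=K$. We must show $M\le(16500\Lambda)^{3/2}$, and may assume $M>0$.

For any $u$, Lemmas 4.1 and 4.2 give
$$\sum_{t=u+1}^{u+2^{K+1}}\sum_{k=1}^Kg_k(t)^{2/3}\le2^K(8+102\cdot104\,\Lambda)\le11000\cdot2^K\Lambda.\tag{6}$$

Let $k\le K$. Each increment $G_{s+1}-G_s$ with $u\le s<u+2^K$ enters $g_k(t)$ with weight $2^{-k}$ for $2^k$ values of $t$, all in the range of (6). Since all increments are nonnegative,
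$$\sum_{t=u+1}^{u+2^{K+1}}g_k(t)\ge2^Kg_K(u+2^K).$$
Moreover, $g_k(t)\le Mk^{-3/2}$ implies $g_k(t)^{2/3}\ge M^{-1/3}k^{1/2}g_k(t)$. Using $\sum_{k=1}^Kk^{1/2}\ge\frac23K^{3/2}$ in (6), we obtain
$$\tfrac23M^{-1/3}K^{3/2}g_K(u+2^K)\le11000\Lambda.$$
Taking the supremum over $u$ gives $M^{2/3}\le16500\Lambda$. ∎

## C Missing Proofs in Section 5

### C.1 Proof of Lemma 5.1

Let $\kappa=d/2$, and take $N_0$ and $\delta$ from Lemma 2.1. Then $\eta=\delta/\kappa$ and $N=\kappa N_0$. Identify each index $i$ with a pair $(p,\nu)\in[\kappa]\times[N_0]$. We first design the slacks, and then a matrix that produces them.

**Step 1: kernels.** Let $[t]_\ell$ be the binary digit of $t\ge0$ with place value $2^\ell$, and put $c_\ell(t)=\lfloor t/2^\ell\rfloor\bmod4$. Define the following functions of a pair $(t,s)$:
$$x_\ell=\mathbf 1\{[t]_\ell\ne[s]_\ell\},\qquad\xi_\ell=1-2x_\ell,\qquad\omega_\ell=\sin\big(\tfrac\pi2(c_\ell(s)-c_\ell(t))\big).$$
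The first two are symmetric, $\omega_\ell$ is antisymmetric, and $|\omega_\ell|=x_\ell$.

The *marker* positions are $m_j=1+j(\kappa+2)$ for $0\le j\le J$, so $P=2^{m_J}$. Put
$$\Gamma_j=\prod_{j'=j}^J(1-x_{m_{j'}}),\qquad\Gamma_{J+1}=1,\qquad I_j=\Gamma_{j+1}x_{m_j}=\Gamma_{j+1}-\Gamma_j.$$
Thus $I_j$ indicates that $m_j$ is the highest marker at which $t$ and $s$ differ, and $\sum_jI_j\le1$.

Each level $0\le\ell<m_J$ occurs exactly once in the following table, where $j\in[J]$ and $p\in[\kappa]$.

| level $\ell$ | kernel $W_\ell$ | weight $w_\ell$ |
|---|---|---|
| $0$ | $2x_\ell\xi_{\ell+1}$ | $\Gamma_1$ |
| $m_{j-1}$ | $2x_\ell\xi_{\ell+1}$ | $2x_0\Gamma_j$ |
| $m_{j-1}+p$ | $\xi_{\ell+1}-\xi_\ell$ | $4x_0I_{j-1}$ |
| $m_j-1$ | $2(1-x_{\ell+1})x_\ell-x_{\ell+1}$ | $2x_0(I_j+2I_{j-1})$ |

Call the levels in the third row *inner* and the others *outer*. All $W_\ell$ and $w_\ell$ are symmetric. We claim that
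$$\xi_0+\sum_\ell w_\ell W_\ell=1\qquad\text{for }0\le t,s<P.\tag{7}$$
For a fixed $j$, the last three rows contribute $2x_0$ times
$$2I_{j-1}\xi_{m_{j-1}+1}+2I_{j-1}(\xi_{m_j-1}-\xi_{m_{j-1}+1})+(4I_{j-1}x_{m_j-1}-I_j)=2I_{j-1}-I_j.$$
Since $I_J=0$ for $t,s<P$, these expressions sum over $j$ to $2I_0+1-\Gamma_1$. The first row contributes $2x_0(\Gamma_1-2I_0)$. The total is $2x_0=1-\xi_0$, which proves (7).

**Step 2: nonnegative primitives.** For a function $F(t,s)$, define $\Sigma F$ by
$$\Sigma F(t,t)=0,\qquad\Sigma F(t,s+1)-\Sigma F(t,s)=F(t,s)\quad(s\ge0).$$
Then $\Sigma\xi_0=x_0$. Put $F_\ell=w_\ell(W_\ell+2\omega_\ell)$. We claim that
$$0\le\Sigma F_\ell\le4\cdot2^\ell,\qquad\text{and}\qquad\Sigma F_\ell(t,0)=0\ \text{ if }t<2^\ell.\tag{8}$$

Fix $t$ and $\ell$. Divide the $s$-axis into aligned *cells* of length $2^\ell$ and aligned *periods* of four cells. The function $W_\ell+2\omega_\ell$ is constant on cells. Let $\rho_c$ be its value when $c_\ell(s)-c_\ell(t)\equiv c\pmod4$.

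In every row of the table, $|W_\ell|\le2$, $W_\ell$ vanishes for $c=0$, and its four values sum to zero. Hence
$$\rho_0=0,\qquad\rho_1\in[0,4],\qquad\rho_3\in[-4,0],\qquad\rho_1+\rho_2+\rho_3=0.$$
So the primitive of $W_\ell+2\omega_\ell$ takes the values $0,\,0,\,2^\ell\rho_1,\,-2^\ell\rho_3$ at the left ends of the cells with $c=0,1,2,3$. All of these lie in $[0,4\cdot2^\ell]$.

Each weight is a product of two factors. In the four rows, the first factor is $\Gamma_1$, $\Gamma_j$, $\Gamma_j$ and $\Gamma_{j+1}$ respectively. It involves only digits above $\ell+1$. It is therefore identically $0$ or $1$ on each period, and it is $1$ on the period containing $t$. The second factor is, respectively,
$$1,\qquad2x_0,\qquad4x_0x_{m_{j-1}},\qquad2x_0\big(x_{m_j}+2(1-x_{m_j})x_{m_{j-1}}\big).$$
It is nonnegative and has average $1$ on every cell.

Consequently, on each period, $F_\ell$ either vanishes or has the same cell sums as $W_\ell+2\omega_\ell$. In both cases its sum over the period is zero. Also, $F_\ell$ vanishes on the cell containing $t$. It follows that $\Sigma F_\ell$ agrees with the unweighted primitive at the cell boundaries of periods of the second kind, and is constant on periods of the first kind. It is monotone within each cell. This proves (8).

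For $p\in[\kappa]$, define
$$R_p=\eta\,\xi_0+\eta\sum_{\ell\text{ outer}}F_\ell+\delta\sum_{j=1}^JF_{m_{j-1}+p}.$$
By (8) and $\delta/\kappa=\eta$,
$$\Sigma R_p\ge\eta x_0,\qquad\operatorname{avg}_p\Sigma R_p(t,0)\le\eta x_0(t,0)+4\eta\sum_{\ell:\,2^\ell\le t}2^\ell\le9\eta t.\tag{9}$$

**Step 3: actions.** For each block $j$, define vectors $y^j(t),u^j(t),v^j(t)\in\{0,\pm1\}^d$ as follows. The first has coordinates
$$y^j_p(t)=(-1)^{[t]_{m_{j-1}+p}}\qquad(p\in[\kappa+1])$$
and is padded with zeros. The other two consist of $\kappa$ pairs of coordinates. With $\theta=\frac\pi2c_{m_{j-1}+p}(t)$, their $p$-th pairs are
$$u^j_p(t)=(\cos\theta,\sin\theta),\qquad v^j_p(t)=(\sin\theta,-\cos\theta).$$
For the inner level $\ell=m_{j-1}+p$, these definitions give
$$W_\ell=y^j_{p+1}(t)y^j_{p+1}(s)-y^j_p(t)y^j_p(s),\qquad\omega_\ell=\langle u^j_p(t),v^j_p(s)\rangle.\tag{10}$$

For $t<P$, the row $a(t,(p,\nu))$ is the record consisting of:

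- the index $(p,\nu)$;
- the *common* digits of $t$, at position $0$ and at positions $m_{j-1}$, $m_{j-1}+1$, $m_j-1$ for $j\in[J]$;
- the digits of $t$ at positions $m_{j-1}+p$ and $m_{j-1}+p+1$ for $j\in[J]$;
- the symbols $\sigma_\nu(y^j(t))$ and $\sigma_\nu(u^j(t))$ for $j\in[J]$.

Equal records are the same row. Hence there are at most $N\cdot2^{5J+1}9^J=2N\cdot288^J$ rows.

The record determines the vectors $\hat y^j=\sigma_\nu(y^j(t))f_\nu$ and $\hat u^j=\sigma_\nu(u^j(t))f_\nu$. We overwrite coordinates $1$ and $\kappa+1$ of $\hat y^j$ by $\delta y^j_1(t)$ and $\delta y^j_{\kappa+1}(t)$, which are functions of common digits. By Lemma 2.1,
$$\operatorname{avg}_\nu\hat y^j=\delta y^j(t),\qquad\operatorname{avg}_\nu\hat u^j=\delta u^j(t).$$

The column $b(s,(p',\nu'))$ is defined in the same way, with $\sigma',f',v^j$ in place of $\sigma,f,u^j$. It determines vectors $\check y^j$ and $\check v^j$, whose averages over $\nu'$ are $\delta y^j(s)$ and $\delta v^j(s)$.

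**Step 4: payoffs.** Let $a=a(t,(p,\nu))$ and $b=b(s,(p',\nu'))$. Omitting the superscript $j$, define
$$
\begin{aligned}
\Psi_j={}&\big(y_{p+1}(t)\check y_{p+1}-y_p(t)\check y_p\big)-\big(\hat y_{p'+1}y_{p'+1}(s)-\hat y_{p'}y_{p'}(s)\big)\\
&+2\Big(\langle u_p(t),\check v_p\rangle+\langle\hat u_{p'},v_{p'}(s)\rangle-\frac{\langle\hat u,\check v\rangle}{\kappa\delta}\Big),
\end{aligned}
$$
and set
$$A^0(a,b)=-2\eta\sum_{\ell\text{ outer}}w_\ell\omega_\ell-4x_0\sum_{j=1}^JI_{j-1}\Psi_j.$$
The weights and the outer $\omega_\ell$ involve only common digits and the digit at $m_J$, which is zero. Each $\Psi_j$ involves only recorded data. So $A^0$ is well defined. It vanishes when $x_0=0$, which gives (c).

Lemma 2.1 gives $|\langle\hat u,\check v\rangle|/(\kappa\delta)\le\sqrt d/(\kappa\delta)=16$. Each of $u_p,v_{p'}$ has a single nonzero coordinate, so $|\Psi_j|\le4+2\cdot18=40$. From $|\omega_\ell|=x_\ell$ and $\sum_jI_j\le1$, we get $\sum_{\ell\text{ outer}}w_\ell|\omega_\ell|\le1+2+6$. Therefore $|A^0|\le18\eta+160\le199$.

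Now fix $a$ and $s$, and average $\Psi_j$ over $(p',\nu')$ using (10). Put $Z_j=\xi_{m_j-1}-\xi_{m_{j-1}+1}$, which is the sum of $W_\ell$ over the inner levels of block $j$.

- The first bracket averages to $\delta W_{m_{j-1}+p}$.
- The second bracket telescopes in $p'$. Because of the overwritten coordinates, it averages to $\eta Z_j$.
- In the third bracket, the first term averages to $\delta\omega_{m_{j-1}+p}$. The other two average to $\pm\langle\hat u,v(s)\rangle/\kappa$ and cancel.

Averaging over the row index works in the same way. Thus
$$
\begin{aligned}
\operatorname{avg}_{p',\nu'}\Psi_j&=\delta\big(W_{m_{j-1}+p}+2\omega_{m_{j-1}+p}\big)(t,s)-\eta Z_j,\\
\operatorname{avg}_{p,\nu}\Psi_j&=\eta Z_j-\delta\big(W_{m_{j-1}+p'}+2\omega_{m_{j-1}+p'}\big)(s,t).
\end{aligned}
$$
By (7), $1-4x_0\sum_jI_{j-1}Z_j=\xi_0+\sum_{\ell\text{ outer}}w_\ell W_\ell$. Substituting gives
$$\eta-\operatorname{avg}_{p',\nu'}A^0(a,b)=R_p(t,s),\qquad\eta+\operatorname{avg}_{p,\nu}A^0(a,b)=R_{p'}(s,t).\tag{11}$$

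Define $r_a=\Sigma R_p(t,\cdot)$ and $q_b=\Sigma R_{p'}(s,\cdot)$ on $\{0,\dots,P\}$. If two values of $t$ give the same row, the two candidates for $r_a$ have the same increments by (11). Both have minimum zero, so they coincide. The same holds for columns. Now (a) is (11), while nonnegativity and (b) follow from (9) and the definition of $\Sigma$. ∎

### C.2 Proof of Lemma 5.2

By Lemma 5.1(c), every action has a well-defined position $\pi\in\mathbb Z_{2N}$, with $\pi(a_\tau)\equiv\pi(b_\tau)\equiv\tau$. Let $\chi$ be the odd $2N$-periodic function that equals $1$ on $\{1,\dots,N-1\}$ and $0$ at $0$ and $N$. Its primitive $\lambda$, defined by $\lambda(0)=0$ and $\lambda(w+1)-\lambda(w)=\chi(w)$, is $2N$-periodic and satisfies
$$\lambda(w)=\min\{w-1,\,2N-w\}\qquad(1\le w\le2N).$$
Set
$$A^1(a,b)=A^0(a,b)-200\,\chi(\pi(b)-\pi(a)).$$

For a row $a=a(t,i)$ and $\tau=Ns+i'$, with $s<P$ and $0\le i'\le N$, define
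$$X=Nr_a(s)+\sum_{i''<i'}\big(\eta-A^0(a,b(s,i''))\big)-\eta i,\qquad\bar r_a(\tau)=X+200\,\lambda(\tau-\pi(a)).$$
By Lemma 5.1(a), the two definitions at a multiple of $N$ agree. The increments of $\bar r_a$ are $\eta-A^1(a,b_\tau)$, as required. We check nonnegativity in two cases.

*Case 1: $s-t$ is even.* Then $X=Nr_a(s)+\eta(i'-i)$ by Lemma 5.1(c). If $i'\ge i$, this is nonnegative. If $i'<i$, then $\lambda(\tau-\pi(a))=i-i'$, so again $\bar r_a(\tau)\ge0$. For $(s,i')=(t,i)$ we get $\bar r_a(\tau)=0$.

*Case 2: $s-t$ is odd.* Then $\tau-\pi(a)\equiv w$, where $w=N+i'-i\in[1,2N]$. Each summand in $X$ has absolute value at most $200$. Since $Nr_a(s)\ge N\eta\ge\eta i$,
$$X\ge-200\,i'\ge-200(w-1).$$
Summing backward from $Nr_a(s+1)\ge0$ instead gives
$$X\ge-200(N-i')-\eta i\ge-200(2N-w).$$
Hence $X\ge-200\lambda(w)$, and $\bar r_a(\tau)\ge0$.

For (2), note that $\bar r_a(0)\le Nr_a(0)+200N$. Let $\tau\ge1$ and put $t^*=\lceil\tau/N\rceil-1\le\tau/N$. Lemma 5.1(b) gives
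$$\sum_{\tau'<\tau}\bar r_{a_{\tau'}}(0)\le N^2\sum_{t=0}^{t^*}9\eta t+200N\tau\le9\eta\tau^2+200N\tau.$$
Because $\chi$ is odd, the same argument applies to the columns, with $-A^0$ in place of $A^0$. ∎

### C.3 Proof of Lemma 5.3

Divide the rounds $0,\dots,NP-1$ into consecutive epochs. An epoch $e$ that starts at time $T_e$ has length
$$L_e=\begin{cases}1,&T_e<200N/\eta,\\\lfloor T_e/9\rfloor,&\text{otherwise},\end{cases}$$
except that the last epoch is truncated. Epoch $e$ has its own copy of each distinct action among $a_\tau,b_\tau$ with $\tau<L_e$. In round $T_e+\tau$, the players use these copies of $a_\tau$ and $b_\tau$.

For all $\tau\le L_e$,
$$\sum_{\tau'<\tau}\bar r_{a_{\tau'}}(0)\le2\eta\tau T_e,\qquad\sum_{\tau'<\tau}\bar q_{b_{\tau'}}(0)\le2\eta\tau T_e.\tag{12}$$
For epochs of the first kind this holds because $\bar r_{a_0}(0)=\bar q_{b_0}(0)=0$. For the others it follows from (2).

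For a row $a$ of epoch $e$ and a column $b$ of epoch $e'$, define
$$A^2(a,b)=\begin{cases}A^1(a,b),&e=e',\\\eta-\bar r_a(0)/T_e,&e>e',\\-\eta+\bar q_b(0)/T_{e'},&e<e'.\end{cases}$$
Slacks change by at most $400$ per round and vanish when the action is played. So $\bar r_{a_\tau}(0)$ and $\bar q_{b_\tau}(0)$ are at most $400\tau$, and all entries of $A^2$ lie in $[-400,400]$.

Fix a row $a$ of epoch $e$, and consider $\eta t-U_t(a)$.

- Before epoch $e$, it grows linearly from $0$ to $\bar r_a(0)$. For the first epoch, $\bar r_a(0)=0$.
- During epoch $e$, it equals $\bar r_a(t-T_e)$. This is nonnegative, and it is zero when $a$ is played.
- In the first $\tau$ rounds of a later epoch $e'$, it changes by $2\eta\tau-\sum_{\tau'<\tau}\bar q_{b_{\tau'}}(0)/T_{e'}$. This is nonnegative by (12).

Hence $\max_aU_t(a)=\eta t$ for every $t<NP$, and the prescribed row attains the maximum. The same argument applies to $\eta t+V_t(b)$. So the prescribed sequence is a run, which we continue arbitrarily afterward.

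It remains to count the actions. There are at most $200N/\eta=200d^{11/2}\le100d^6$ epochs of the first kind, each with one action per player. The start times of the other epochs lie in $[N,NP)$ and grow by a factor of at least $1.1$. So there are at most $1+8\log_2P\le11Jd$ of them. Each player therefore has at most
$$100d^6+11Jd\cdot\frac{d^4}2\cdot288^J\le d^6(100+2\cdot576^J)\le d^6\,2^{11J}$$
actions. ∎

## D Full Versions of the Main Theorems

**Theorem D.1 (Full version of Theorem 3.1).** *Under Assumptions 1 and 2, every run satisfies, for all $t\ge2$,*
$$\mathrm{Gap}_t\le4\left(\frac{16500\log(n^2+1)}{\log_2t}\right)^{3/2}.$$

*Proof.* Let $K=\lceil\log_2t\rceil$. Then $G_{t-2^K}=0$ and $2^K\le2t$. Hence $\mathrm{Gap}_t=2G_t/t\le4g_K(t)$, and Lemma 4.3 gives the bound. ∎

**Theorem D.2 (Full version of Theorem 3.2).** *Let $0<\varepsilon\le1/6400$ and $n\ge\varepsilon^{-5}$. Some $A\in[-1,1]^{n\times n}$ has a run with $\mathrm{Gap}_t=\varepsilon$ for all $1\le t\le n^{\varepsilon^{-2/3}/38000}$.*

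*Proof.* Let $d$ be the largest power of $4$ with $800d^{3/2}\le1/\varepsilon$, and let $J=\lceil(\log_2n)/55\rceil$. Then $d\ge4$ and $d\ge\varepsilon^{-2/3}/345$. Moreover,
$$d^6\,2^{11J}\le(800\varepsilon)^{-4}\cdot2^{11}n^{1/5}\le n.$$

The run in Lemma 5.3 has gap $2\eta$ for $1\le t<NP$. Multiply $A^2$ by $\varepsilon/(2\eta)=2\varepsilon d^{3/2}\le1/400$. Then duplicate rows and columns until the matrix is $n\times n$. The same sequence remains a run, the entries lie in $[-1,1]$, and the gap is $\varepsilon$. Finally,
$$NP>2^{Jd/2}\ge n^{d/110}\ge n^{\varepsilon^{-2/3}/38000}.\qquad∎$$

*Proof of Corollary 3.3.* Theorem D.1 gives $T_{\rm all}(n,\varepsilon)\le n^{C\varepsilon^{-2/3}}$ for an absolute constant $C$. Theorem D.2 gives $T_{\rm first}(n,\varepsilon)\ge n^{\varepsilon^{-2/3}/38000}$. The claim follows from $T_{\rm first}\le T_{\rm all}$. ∎
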